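\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\rt}{\operatorname{root}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal learning of causal Bayes nets using small interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a causal network by perturbing one variable and observing another takes quadratically many queries in general. Near-linear algorithms are known for trees, but one extra edge already defeats them. We determine the cost for all networks of bounded degree $d$ when an experiment may also hold a few variables fixed. Let $s$ be the smaller of the number of sources and the number of sinks. We recover every edge with $\Theta(n\log n+ns)$ queries, each intervening on at most $d$ variables and observing one. With $d-1$ intervened variables, $\Omega(n^2)$ queries are necessary even when $s=1$. We then allow noise, latent confounders, and effects that fade with distance. If direct effects are of constant size and effects along paths of length at most $L$ are at least $\gamma$, the minimax number of scalar measurements is $\widetilde\Theta(n\min\{n,(s+n/L)/\gamma^2\})$. The lower bound holds for every adaptive design with interventions of bounded size. For linear networks, we show that single-vertex interventions suffice.
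\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
An experimenter can usually manipulate only a few variables at a time, and pays for every variable that is read. When hidden common causes are present, passive data cannot replace these experiments. Testing all pairs of $n$ variables takes about $n^2$ readings, although a sparse graph is described by $O(n\log n)$ bits. Bello and Honorio \cite{BH} cast causal discovery as graph reconstruction from \emph{path queries}, in part to close this gap for suitable families of graphs, and did so for rooted trees. We ask for which networks the gap can be closed, and how the answer depends on how far causal effects travel.

\paragraph{Related work.}
The method of \cite{BH} learns the transitive reduction of a directed acyclic graph (DAG) with $n^2$ path queries. It finds the other edges with $O(n^2)$ \emph{transitive queries}, which clamp the known parents of the target. Recent methods for general graphs are also quadratic. Mazaheri, Zhang and Uhler \cite{MZU} use $O(n^2)$ interventions, and relate the intervention size needed for identifiability to vertex connectivity. Hou, Park and Li \cite{HPL} use $O(n^2)$ tests under single-target interventions, and prove a quadratic worst-case lower bound.

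Wang and Honorio \cite{WH} learn bounded-degree rooted trees with $O(n\log^2 n)$ path queries, later improved to $O(n\log n)$ \cite{AGMO}, and ask which other families admit such bounds. Janardhanan and Reyzin \cite{JR} show that a tree with one extra edge may need $\Omega(n^2)$ path queries. Afshar and Goodrich \cite{AG} settle that case in terms of the height, and give algorithms for multitrees and butterflies. Both \cite{JR} and \cite{AG} recursively split a rooted graph into the descendants of a node and the rest, and our first step builds on this. For undirected models, Lugosi et al.\ \cite{LTVZ} obtain near-linear bounds from covariance queries under bounded degree and treewidth. Another line of work uses few interventions, each on a large number of variables \cite{KSB,AKMM}. We study the opposite regime.

\begin{remark}
An \emph{experiment} sets the variables in a set $I$ to chosen values and reads the variables in a chosen set $J$ on one fresh draw of the system. Its \emph{size} is $|I|$, and it costs $|J|$ \emph{measurements}. Experiments may be chosen adaptively.
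\end{remark}

\paragraph{Contributions.}
Let every node have at most $d$ parents and at most $d$ children. Let the graph have $a$ sources and $b$ sinks, and put $s=\min\{a,b\}$. We learn the whole graph, transitive edges included, with $O(n\log n+ns)$ queries of size at most $d$ (Theorem~\ref{t:main}). No tree-like structure is assumed. This bound is optimal in the worst case, and each individual graph of degree below $d$ needs $\Omega(n\log n+ab)$ queries (Theorem~\ref{t:instance}). Hence such a graph can be learned with $o(n^2)$ queries if and only if it has $o(n)$ sources or $o(n)$ sinks. The size $d$ is a sharp threshold (Theorem~\ref{t:threshold}).

These savings rely on detecting indirect effects, as does the result for trees in \cite{BH}. We quantify this by allowing effects to disappear beyond distance $L$ (Theorems~\ref{t:range}--\ref{t:continuous}), and we determine the minimax number of measurements up to a factor $O(\log^2 n)$ (Theorem~\ref{t:minimax}). Table~\ref{tab} compares the query bounds.

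\begin{table}[ht]
\centering
\caption{Worst-case number of queries for fixed degree $d$. TR indicates that only the transitive reduction is required.}
\label{tab}
\small
\begin{tabular}{@{}llcc@{}}
\toprule
Graphs & Reference & Intervention size & Queries\\
\midrule
All & \cite{BH} & $d+1$ & $O(n^2)$\\
Rooted trees & \cite{WH,AGMO} & $1$ & $\Theta(n\log n)$\\
Rooted tree plus one edge (TR) & \cite{JR} & $1$ & $\Theta(n^2)$\\
Multitrees & \cite{AG} & $1$ & $O(an\log n)$\\
\midrule
All & Theorems \ref{t:main}, \ref{t:instance} & $d$ & $\Theta(n\log n+ns)$\\
One source (TR) & Theorem \ref{t:threshold} & $d-1$ & $\Theta(n^2)$\\
All, linear mechanisms & Corollary \ref{c:linear} & $1$ & $O(n\log n+ns)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The unknown DAG is $G=(V,E)$, with $|V|=n\ge2$, and $\pi(j)$ is the parent set of $j$. Paths are directed, and the length of a path is its number of edges. We write $i\reach j$, and say that $i$ reaches $j$, if $i=j$ or there is a path from $i$ to $j$. A source has no parents and a sink has no children. \emph{Degree at most $d$} means at most $d$ parents and at most $d$ children per node. The learner knows $d\ge2$, but not $a$ or $b$.

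\begin{definition}[Blocked path query]
For $i\ne j$ and $S\subseteq V\setminus\{i,j\}$, let $Q(i,j\mid S)=1$ if some path from $i$ to $j$ avoids $S$, and $Q(i,j\mid S)=0$ otherwise. The size of the query is $|S|+1$.
\end{definition}

The case $S=\varnothing$ is the path query of \cite{BH}. The case $S\subseteq\pi(j)$ is what the experiments behind their transitive query test.

\begin{definition}[Range]
An oracle has \emph{range $L$}, for an integer $1\le L\le n$, if it answers $1$ whenever some path of length at most $L$ from $i$ to $j$ avoids $S$, and answers $0$ whenever $Q(i,j\mid S)=0$. Its other answers are arbitrary.
\end{definition}

Range $n$ means that all answers are exact. Range $1$ corresponds to the partially-correct queries of \cite{BH}.

\subsection{Assumptions}

\begin{assumption}[Causal model]\label{a:model}
The variables satisfy $X_j=f_j(X_{\pi(j)},U)$, where $U$ is a latent random vector with an arbitrary distribution. Any variable can be read, and any variable can be intervened on by replacing its equation with a constant.
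\end{assumption}

This includes causal Bayesian networks and permits arbitrary confounding. We define the \emph{effect} $\varphi(i,j\mid S)$ as follows. For discrete variables it is
\[
\max_{x_S,x_i,x_i',x_j}\bigl|P(x_j\mid do(x_S,x_i))-P(x_j\mid do(x_S,x_i'))\bigr|.
\]
For continuous variables we fix an amplitude $z$, and the effect is
\[
\bigl|\E[X_j\mid do(X_S=0,X_i=z)]-\E[X_j\mid do(X_S=0,X_i=0)]\bigr|.
\]
If $Q(i,j\mid S)=0$, then for fixed $U$ and $x_S$ the value of $X_j$ does not depend on $x_i$, so the effect is zero.

\begin{assumption}[$(L,\gamma)$-faithfulness]\label{a:faith}
For known $L$ and $\gamma>0$, we have $\varphi(i,j\mid S)\ge\gamma$ whenever $|S|<d$ and some path of length at most $L$ from $i$ to $j$ avoids $S$.
\end{assumption}

For $L>1$ this is a stronger kind of condition than the margin on edges that \cite{BH} use for general DAGs. Theorem~\ref{t:minimax} shows that a margin on edges alone forces $\Omega(n^2)$ measurements.

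For $\delta\in(0,1/2]$, an algorithm \emph{learns $G$ with confidence $1-\delta$ at cost $T$} if there is an event of probability at least $1-\delta$ on which it returns $G$, and conditioned on which its expected cost is at most $T$.

\section{Algorithms and Sample Complexity}

We first work with exact answers, then with limited range, and finally with samples. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm for Learning a Searchable Topological Order}

A set $B\subseteq V$ is a \emph{block} if every path between two of its nodes stays in $B$, and some node $\rt(B)\in B$ reaches all of $B$. For $y\in B$, let $p_B(y)$ be the fraction of $B$ that $y$ reaches.

\begin{proposition}\label{p:split}
There is an absolute constant $c\in(0,1/4]$ with the following property. In any block $B$ with $|B|\ge2$, Algorithm~\ref{alg:split} (Appendix~\ref{app:alg}) finds a node $y$ with $c/d\le p_B(y)\le3/4$. It uses $O(|B|)$ path queries in expectation, with a constant independent of $d$.
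\end{proposition}

We call such a node a \emph{splitter}. The existence of splitters is known \cite{JR,AG}. The proposition finds one at linear cost, however many paths the graph has.

\begin{algo}[Ordering]\label{alg:order}
Start with $R=V$ and an empty list.
\begin{enumerate}
\item While $R\ne\varnothing$, do the following. Pick $v\in R$ and scan $R$ once, replacing $v$ by the scanned node $u$ whenever $u\reach v$. Remove $\{u\in R:v\reach u\}$ from $R$ and put this set at the front of the list. These sets are the \emph{top blocks}.
\item While the list contains a block $B$ with $|B|\ge2$, find a splitter $y$ of $B$. Let $B^+=\{u\in B:y\reach u\}$ and $B^-=B\setminus B^+$. Replace $B$ by $B^-$ followed by $B^+$.
\end{enumerate}
Return the final order $\prec$ and the hierarchy of all blocks created.
\end{algo}

\begin{proposition}\label{p:order}
The order $\prec$ is topological. Every set in the hierarchy is a block and an interval of $\prec$. There are $a$ top blocks, the hierarchy has depth $O(d\log n)$, and the expected number of path queries is $O(an+dn\log n)$.
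\end{proposition}

\subsection{Recovery of All Edges}

Path queries alone can find the last parent of $j$ by descending the hierarchy. After that they stall, because every ancestor of this parent answers $1$ and hides the other parents. We therefore clamp the parents as we find them, from last to first. This reverse order comes from \cite{BH}, who test one candidate at a time. The hierarchy lets one query test a whole block.

\begin{proposition}\label{p:test}
Let $B$ be a block of the hierarchy, and let $S$ be the set of parents of $j$ that come after $B$. Then $B$ contains a parent of $j$ if and only if $\rt(B)\prec j$ and $Q(\rt(B),j\mid S)=1$.
\end{proposition}

\begin{algo}[Parents of $j$]\label{alg:parents}
Set $S=\varnothing$, visit the top blocks from last to first, and return $S$. To \emph{visit} a block $B$:
\begin{enumerate}
\item If $|S|=d$, end the visit.
\item Test whether $\rt(B)\prec j$ and $Q(\rt(B),j\mid S)=1$. If not, end the visit.
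\item If $B$ is a single node, add it to $S$. Otherwise visit $B^+$ and then $B^-$.
\end{enumerate}
\end{algo}

Exchanging origin and target in every query gives an oracle for the reverse of $G$, whose sources are the sinks of $G$. The full method runs Algorithm~\ref{alg:order} and then Algorithm~\ref{alg:parents} for each $j$. It does so on $G$ and on its reverse, alternating queries, and stops when either run finishes.

\begin{theorem}\label{t:main}
For every DAG of degree at most $d$, the method always returns $G$. All its queries have size at most $d$, and their expected number is $O(ns+d(n+|E|)\log n)$.
\end{theorem}

\subsection{Queries of Limited Range}

When the range is $L$, the root of a block may be too far away to detect a parent. We relay queries through random landmarks, an idea due to Ullman and Yannakakis \cite{UY}. Put each node in a set $Z$ independently with probability $\theta=\min\{1,L^{-1}\ln(n^2/\delta)\}$, and ask all path queries with an endpoint in $Z$. Then make two changes.
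\begin{itemize}
\item When Algorithm~\ref{alg:order} needs to know whether $u\reach v$, ask that query. Report $1$ if the positive path queries seen so far form a chain from $u$ to $v$, and $0$ otherwise.
\item In Algorithm~\ref{alg:parents}, a block $B$ passes the test if the oracle answers $1$ to $(u,j\mid S)$ for some $u\prec j$ in $\{\rt(B)\}\cup(B\cap Z)$.
\end{itemize}

\begin{theorem}\label{t:range}
Fix $d$. Given any oracle of range $L$, the modified method learns $G$ with confidence $1-\delta$ at a cost of $O(\mathcal N)$ queries of size at most $d$, where
\[
\mathcal N=n\Bigl(s+\frac nL\log\frac n\delta\Bigr).
\]
It uses polynomial time per query.
\end{theorem}

\subsection{Noisy Query Algorithm}

To answer a query from data, we read $X_j$ repeatedly under each setting that appears in the definition of $\varphi(i,j\mid S)$. We answer $1$ if the empirical effect exceeds $\gamma/2$, and store the answer for reuse. These are essentially the tests of \cite{BH}.

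\paragraph{Discrete random variables.}
Let every variable take at most $r$ values.

\begin{theorem}\label{t:discrete}
Fix $d$. Under Assumptions~\ref{a:model} and~\ref{a:faith}, experiments of size at most $d$ learn $G$ with confidence $1-\delta$ at a cost of $O(\mathcal N r^d\gamma^{-2}\log(nr/\delta))$ measurements.
\end{theorem}

\paragraph{Continuous random variables.}
Let every centered variable be sub-Gaussian with variance proxy $\sigma^2\ge\gamma^2$ under the interventions used.

\begin{theorem}\label{t:continuous}
Fix $d$. Under Assumptions~\ref{a:model} and~\ref{a:faith}, experiments of size at most $d$ learn $G$ with confidence $1-\delta$ at a cost of $O(\mathcal N\sigma^2\gamma^{-2}\log(n/\delta))$ measurements.
\end{theorem}

\section{Lower Bounds}

In this section $d$ is fixed and $n$ is sufficiently large. An algorithm is \emph{correct} on an instance if it gives the right output with probability at least $2/3$. It \emph{succeeds within $q$} if, with probability at least $2/3$, it gives the right output at cost at most $q$.

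\paragraph{Individual graphs.}
The first bound holds even if the algorithm is designed with the given graph in mind.

\begin{theorem}\label{t:instance}
Let $G$ have degree at most $d$, with $a$ sources and $b$ sinks. Suppose each source has fewer than $d$ children and each sink has fewer than $d$ parents. Let an algorithm use queries of any size and be correct on all DAGs of degree at most $d$ with at most $a$ sources and at most $b$ sinks. If it succeeds within $q$ queries on every relabeling of $G$, then $q=\Omega(n\log n+ab)$.

Consequently, for each $1\le s\le n$, the DAGs of degree at most $d$ with $\min\{a,b\}\le s$ have worst-case query complexity $\Theta(n\log n+ns)$.
\end{theorem}

Theorem~\ref{t:main} is thus optimal on each such graph whenever $s=O(\log n)$ or $\max\{a,b\}=\Omega(n)$.

\paragraph{The intervention size.}
For $d=2$, the next result is the caterpillar bound of \cite{JR}. We thicken the spine of their construction.

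\begin{theorem}\label{t:threshold}
With queries of size at most $d-1$, learning the transitive reduction of a single-source DAG of degree at most $d$ requires $\Omega(n^2)$ queries in the worst case.
\end{theorem}

\begin{remark}
Both theorems extend from queries to measurements. Let each $X_j$ be the Boolean OR of its parents, with sources equal to $0$. This network is $(n,1)$-faithful. If an experiment sets $A$ to $1$ and $S$ to $0$, any other variable $X_j$ reads $\bigvee_{i\in A}Q(i,j\mid S)$. So $q$ measurements in experiments of size at most $k$ can be simulated by $kq$ queries of size at most $k$.
\end{remark}

\paragraph{The minimax number of measurements.}
Let $\mathcal C(n,s,L,\gamma)$ be the class of continuous networks satisfying Assumption~\ref{a:model} and the following conditions. The graph has degree at most $d$ and $\min\{a,b\}\le s$. Intervention values lie in $[-1,1]$, and $z=1$. Under every intervention, each centered variable is sub-Gaussian with variance proxy $5$. The network is both $(1,\frac12)$-faithful and $(L,\gamma)$-faithful.

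\begin{theorem}\label{t:minimax}
Fix $k\ge d$. Let $1\le s,L\le n$ and $0<\gamma\le1/2$. Let $q^*$ be the least $q$ such that some algorithm, using experiments of size at most $k$, recovers the graph of every network in $\mathcal C(n,s,L,\gamma)$ within $q$ measurements. Then $q^*=\Omega(\Psi)$ and $q^*=O(\Psi\log^2n)$, where
\[
\Psi=n\cdot\min\Bigl\{n,\ \frac{s+n/L}{\gamma^2}\Bigr\}.
\]
The lower bound holds already for linear Gaussian networks with confounding.
\end{theorem}

The algorithm in this theorem may read any number of variables jointly and use any statistic. As an example, take $s=1$, $L=n$ and $\gamma=\lambda^{\log_2n}$, which models attenuation by a constant $\lambda<1$ at each level of a binary hierarchy. Then $\Psi$ is subquadratic exactly when $2\lambda^2>1$, the Kesten--Stigum condition \cite{KS}.

\section{Extensions}

\paragraph{The causes of one outcome.}
A whole network may have many sources and many sinks. However, the ancestors of any node form a graph with one sink, and its descendants form a graph with one source.

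\begin{corollary}\label{c:local}
In any DAG of degree at most $d$, let $N$ nodes reach a given node $v$. The subgraph they induce can be learned with $n+O(d^2N\log N)$ expected queries of size at most $d$. The same holds for the nodes that $v$ reaches.
\end{corollary}

\paragraph{Single-vertex interventions in linear networks.}
Let $X=\mathbf WX+\varepsilon$, where $\mathbf W_{ji}\ne0$ exactly when $(i,j)\in E$, and $\varepsilon$ has mean zero and arbitrarily dependent coordinates. The weight of a path is the product of its edge weights. Let $\beta(i,j\mid S)$ be the total weight of the paths from $i$ to $j$ that avoid $S$. In this model, blocking can be computed instead of performed.

\begin{corollary}\label{c:linear}
Fix $d$. Let the entries of $\mathbf T=(\mathbf I-\mathbf W)^{-1}$ be at most $M$ in absolute value. Let $w\in(0,1]$ be a lower bound on $|\beta(i,j\mid S)|$ over all triples with $|S|<d$ and $Q(i,j\mid S)=1$. Suppose the centered variables are sub-Gaussian with variance proxy $\sigma^2\ge1$ under single-vertex interventions. Then single-vertex interventions of amplitude $z=M^{d-1}/w$ learn $G$ with confidence $1-\delta$ at a cost of $O(\sigma^2n(s+\log n)\log(n/\delta))$ measurements.
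\end{corollary}

Such a $w$ exists for almost all edge weights, since each relevant $\beta$ is a nonzero polynomial in them. The corresponding bound in \cite{BH} is $O(\sigma^2n^2\log(n/\delta))$ and uses multiple-vertex interventions. They also scale the amplitude to the weakest effect. Our amplitude must compensate for long paths and can be much larger than theirs.

\section{Future Work}

On individual graphs, a gap remains between $ab$ and $n\min\{a,b\}$ when both $a$ and $b$ are sublinear. It would be useful to remove the logarithmic gap in Theorem~\ref{t:minimax}, and to find the dependence on $k$ when the intervention size grows with $n$. Our results are theoretical, and we have not optimized the constants.

\appendix

\section{Algorithms}\label{app:alg}

The splitter search tests candidates in stages. The acceptance window widens from one stage to the next. As a result, a candidate that survives a stage is very unlikely to be rejected at the next, even if it lies close to a threshold.

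\begin{algo}[Finding a splitter of $B$]\label{alg:split}
Let $\alpha=1/(24d)$ and $K=4096$. Repeat the following \emph{round}, stopping as soon as a node is accepted: draw $x$ uniformly from $B$, and try in turn each $y\in B$ with $y\reach x$.

To \emph{try} $y$, run the stages $N=K,16K,16^2K,\dots$ with fresh randomness. Stage $N$ is as follows.
\begin{enumerate}
\item If $N<|B|$, let $\hat p$ be the fraction of $N$ independent uniform nodes of $B$ that $y$ reaches. Otherwise compute $\hat p=p_B(y)$ exactly.
\item Reject $y$ as \emph{high} if $\hat p>3/4-N^{-1/4}$.
\item Reject $y$ as \emph{low} if $\alpha N\ge K$ and $\hat p<\alpha\bigl(1+(\alpha N)^{-1/4}\bigr)$.
\item If $y$ was not rejected and $N\ge|B|$, accept $y$.
\end{enumerate}
\end{algo}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{p:split}}

Write $p=p_B(y)$. An accepted node has $p\le3/4$. If its last stage has $\alpha N\ge K$, then $p\ge\alpha$. Otherwise $p\ge1/|B|\ge1/N>\alpha/K$. So we may take $c=1/(24K)$.

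\emph{A round succeeds with probability at least $1/12$.}
Call $y$ good if $4\alpha\le p\le1/2$. Since $p_B(\rt(B))=1$, some $v\in B$ has $p_B(v)>1/2$ while all its children in $B$ have $p_B\le1/2$. The node $v$ has at least $\lfloor|B|/2\rfloor\ge|B|/3$ proper descendants in $B$. Each is reached by a child of $v$ in $B$, because $B$ is a block. Children with $p_B<4\alpha=1/(6d)$ together reach at most $|B|/6$ nodes. Hence a good node reaches $x$ with probability at least $1/6$.

A high rejection of a good node at stage $N$ requires $\hat p>5/8$, which has probability at most $e^{-N/32}$ by Hoeffding's inequality. For any node with $p\ge4\alpha$, a low rejection requires $\hat p<2\alpha\le p/2$, so the Chernoff bound gives
\begin{equation}\label{e:low}
P(\text{low rejection at stage }N)\le e^{-pN/8}.
\end{equation}
Low rejections occur only when $pN\ge4K$. Summing over the stages, a good node is rejected with probability less than $1/2$.

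\emph{A round costs $O(|B|)$ in expectation.}
Finding the nodes that reach $x$ costs at most $|B|$ queries, and an accepted trial costs $O(|B|)$. A trial rejected at stage $N$ costs at most $2N$. We bound the expected cost of the two kinds of rejection for a fixed $y$.

A high rejection at the first stage costs $O(1)$. At a later stage $N$, it means that the previous estimate was at most $3/4-2N^{-1/4}$ and the current one exceeds $3/4-N^{-1/4}$. One of the two is then at least $N^{-1/4}/2$ away from $p$. Each is exact or uses at least $N/16$ samples, so this has probability at most $4e^{-\sqrt N/32}$. Since $\sum_N Ne^{-\sqrt N/32}=O(1)$, high rejections cost $O(1)$ in expectation.

We claim that low rejections cost $O(1/p)$ in expectation. If $p\ge4\alpha$, this follows from \eqref{e:low}, because $\sum_N pNe^{-pN/8}=O(1)$ over a geometric sequence of $N$. Now let $p<4\alpha$. The first stage with $\alpha N\ge K$ has $N<16K/\alpha$. Consider a later stage, and put $m=\alpha N$. A low rejection there means that the previous estimate was at least $\alpha(1+2m^{-1/4})$ and the current one is below $\alpha(1+m^{-1/4})$. One of them is at least $t=\alpha m^{-1/4}/2$ away from $p$. Each sample has variance at most $4\alpha$, and $t\le\alpha$. Bernstein's inequality therefore bounds the probability by
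\[
4\exp\Bigl(-\frac{(N/16)t^2}{9\alpha}\Bigr)=4e^{-\sqrt m/576}.
\]
Multiplying by $2m/\alpha$ and summing over the stages gives $O(1/\alpha)=O(1/p)$, as claimed.

The node $y$ is tried with probability at most $p$, so its rejections contribute $O(1)$ to the expected cost of the round. The rounds are independent, and there are at most $12$ in expectation. Wald's identity completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:order}}

The set $R$ always contains the ancestors of its nodes. Let $v^*$ be the result of a scan, and let $u\reach v^*$. When $u$ was scanned, the current node was reached by $v^*$, and hence by $u$. It was therefore replaced by $u$, which gives $v^*\reach u$ and $u=v^*$. So $v^*$ is a source of $G$.

The removed set is the intersection of a set closed under ancestors with a set closed under descendants. It is thus a block with root $v^*$. It contains exactly one source and has no edge into what remains of $R$. Step~1 therefore makes $a$ iterations of at most $2n$ queries each, and all edges between top blocks go forward in the list.

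In step~2 there is no edge from $B^+$ to $B^-$. A path between two nodes of the same part stays in $B$, and hence in that part. The part $B^+$ has root $y$. Since $p_B(y)<1$, the node $y$ does not reach $\rt(B)$, which is therefore the root of $B^-$. By induction, all sets are blocks and intervals, and $\prec$ is topological.

Each part has at most $(1-c/d)|B|$ nodes, so the depth is $O(d\log n)$. Blocks of equal depth are disjoint. By Proposition~\ref{p:split}, each depth costs $O(n)$ queries in expectation. \qed

\subsection{Proof of Proposition~\ref{p:test}}

Let $v\in B$ be a parent of $j$. Then $\rt(B)\preceq v\prec j$. A path from $\rt(B)$ to $v$ stays in $B$, so it avoids $S$. Appending the edge $(v,j)$ shows that the answer is $1$.

Conversely, suppose that a path from any node $u\in B\setminus\{j\}$ to $j$ avoids $S$. Its penultimate node $v$ is a parent of $j$ with $u\preceq v$. Since $v\notin S$, it does not come after $B$. As $B$ is an interval, $v\in B$. \qed

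\subsection{Proof of Theorem~\ref{t:main}}

We claim that if a visit to $B$ starts with $S$ equal to the parents of $j$ after $B$, then it ends with $S$ equal to the parents in or after $B$. If $|S|=d$, no other parents exist. Otherwise Proposition~\ref{p:test} shows that the test passes exactly when $B$ contains a parent. This proves the claim for failed tests and for single nodes. The remaining case follows by induction, applied to $B^+$ and then to $B^-$. Applying the claim to the top blocks in turn shows that the output is $\pi(j)$.

Every query has $|S|\le d-1$. Each visited block is a top block or one of the two parts of a block that contains a parent. So node $j$ costs $a+O(|\pi(j)|\,d\log n)$ queries. Together with Proposition~\ref{p:order}, the run on $G$ costs $O(an+d(n+|E|)\log n)$ in expectation. The run on the reverse has the same bound with $b$ in place of $a$. Alternating costs at most twice the cheaper run, plus one query. \qed

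\subsection{Proof of Theorem~\ref{t:range}}

For each ordered pair at distance exactly $L-1$, fix a shortest path. It has $L$ nodes. Let $\mathcal H$ be the event that $Z$ meets all these paths. Then $P(\mathcal H)\ge1-n^2(1-\theta)^L\ge1-\delta$. Assume that $\mathcal H$ holds.

\emph{The simulated path queries are exact.}
Positive answers are always true, so a chain proves reachability. Conversely, let $v_0,\dots,v_m$ be a shortest path from $u$ to $v$. If $m\le L$, the query $(u,v)$ is positive. Otherwise some $x\in Z$ lies on a shortest path from $v_1$ to $v_L$. It is within distance $L$ of $u$, and strictly closer to $v$ than $u$ is. Repeating the argument from $x$ gives a chain from $u$ to $v$ whose inner nodes lie in $Z$ and whose steps have distance at most $L$. All these steps were asked and answered $1$.

\emph{The block tests are exact.}
A positive test shows that $B$ contains a parent, by the second half of the proof of Proposition~\ref{p:test}. Conversely, let $v\in B$ be a parent. If the distance from $\rt(B)$ to $v$ is less than $L$, take $u=\rt(B)$. Otherwise, a shortest path from $\rt(B)$ to $v$ contains a node at distance $L-1$ from $v$. Take $u\in Z$ on the fixed shortest path from that node to $v$. Then $u\in B$, since $B$ is a block. In both cases $u\prec j$, and a path of length at most $L$ runs from $u$ to $v$ inside $B$ and then to $j$. It avoids $S$, so the test passes.

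\emph{Cost.}
On $\mathcal H$, the hierarchy and the visited blocks are those of the exact algorithm, so they do not depend on $Z$. For each $j$, the top blocks have total size $n$. The sizes of the blocks that contain a given parent sum to at most $n\sum_{i\ge0}(1-c/d)^i=dn/c$. Hence all visited blocks have total size $O(d^2n)$.

Conditioned on $\mathcal H$, each node lies in $Z$ with probability at most $2\theta$. The landmarks thus add $O(d^2\theta n^2)$ expected queries, including the initial $2n|Z|$. Adding the bound of Theorem~\ref{t:main} and using $L\le n$ gives $O(\mathcal N)$. The same argument applies to the reverse graph, with the same $Z$ and $\mathcal H$. \qed

\subsection{Proof of Theorems~\ref{t:discrete} and~\ref{t:continuous}}

There are at most $n^{d+1}$ possible queries. For the analysis, draw in advance $m$ readings for each setting of each query. Only those of the queries actually asked are paid for.

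In the discrete case a query has at most $r^d$ settings. Take $m=\lceil13\gamma^{-2}\ln(4(nr)^{d+1}/\delta)\rceil$. By Hoeffding's inequality and a union bound, all empirical probabilities are within $\gamma/5$ of the truth with probability at least $1-\delta/2$. In the continuous case a query has two settings, and $m=\lceil50\sigma^2\gamma^{-2}\ln(8n^{d+1}/\delta)\rceil$ gives the same guarantee for all means.

On this event each empirical effect is within $2\gamma/5$ of the true effect, so the answers form an oracle of range $L$. The readings are independent of the algorithm's random choices. Apply Theorem~\ref{t:range} with $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{t:instance}}

We use a standard coupling argument.

\begin{lemma}\label{l:needle}
Let $G_1,\dots,G_m$ each require a different output from $G$. Suppose that each query distinguishes $G$ from at most one $G_i$. If an algorithm is correct on every $G_i$ and succeeds within $q$ queries on $G$, then $q\ge m/3$.
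\end{lemma}

\begin{proof}
Consider the event that the output required for $G$ is produced within $q$ queries. It has probability at least $2/3$ on $G$ and at most $1/3$ on $G_i$. With the same random choices, the two runs agree until a distinguishing query is asked. So on $G$, such a query is among the first $q$ with probability at least $1/3$. Sum over $i$.
\end{proof}

Let $x$ be a source and $y\ne x$ a sink, with $(x,y)\notin E$. There are at least $ab-d\min\{a,b\}\ge ab-dn$ such pairs. Adding the edge $(x,y)$ gives a DAG on which the algorithm must be correct. The only path through the new edge is the edge itself, so only queries with origin $x$ and target $y$ can change. Lemma~\ref{l:needle} gives $q\ge(ab-dn)/3$. If $\min\{a,b\}>n/2$, this is $\Omega(n^2)$ and we are done.

Otherwise assume, by symmetry, that $a\le n/2$. An automorphism of $G$ permutes the sources. Taking the other nodes in topological order, it maps each to one of at most $d$ children of the image of a fixed parent. So $G$ has at least $n!/(a!\,d^n)=2^{\Omega(n\log n)}$ distinct relabelings. For fixed random choices, $q$ binary answers lead to at most $2^q$ outputs. Hence $q=\Omega(n\log n)$, and the two bounds together give $q=\Omega(n\log n+ab)$.

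For the last claim, take $\lfloor s/2\rfloor$ isolated nodes. Arrange the other nodes as a binary out-tree with $\Omega(n)$ leaves whose root has one child. Then $s/2\le a\le s$ and $b=\Omega(n)$. The matching upper bound follows from Theorem~\ref{t:main} and Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{t:threshold}}

Let $m=\lfloor n/(d+2)\rfloor$. Build $G$ from a spine $v_1,\dots,v_{n-2m}$, with an edge $(v_i,v_{i'})$ whenever $0<i'-i\le d-1$. For $i\le m$, add a sink $x_i$ with parent $v_i$. Divide $v_{m+1},\dots,v_{dm}$ into $m$ groups of $d-1$ consecutive nodes, and add a sink $y_l$ whose parents are the $l$th group. Let $G_{il}$ be $G$ with the extra edge $(x_i,y_l)$. All these graphs have one source and degree at most $d$. The extra edge belongs to the transitive reduction of $G_{il}$.

The extra edge can change only a query with target $y_l$ whose origin is $x_i$ or some $v_h$ with $h\le i$. Consider the origin $v_h$ and a set $S$ with $|S|\le d-2$. Some residue class of spine indices modulo $d-1$ contains no node of $S$. Step from $v_h$ to the next node of that class, and follow the class to the parent of $y_l$ that it contains. This gives a path to $y_l$ that avoids $S$, so the answer is already $1$ in $G$. Hence only queries with origin $x_i$ and target $y_l$ distinguish $G_{il}$ from $G$. Lemma~\ref{l:needle} gives $q\ge m^2/3$. \qed

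\subsection{Proof of Theorem~\ref{t:minimax}}

For the upper bound, apply Theorem~\ref{t:continuous} with $\delta=1/10$, using whichever of $(L,\gamma)$ and $(1,\frac12)$ gives the smaller cost. Stop at ten times that cost. By Markov's inequality, the success probability is at least $0.81$. We now prove the lower bound.

\emph{The graphs.}
Let $\kappa=\max\{1,\lfloor\max\{s,n/L\}/2\rfloor\}$, so that $(s+n/L)/8\le\kappa\le n/2$. Let $h\ge0$ be the largest integer with $\kappa(2^{h+1}-1)\le n/2$. Take $\kappa$ complete binary out-trees of height $h$. Together they have $\ell=\kappa2^h>n/8$ leaves. Give their edges a common weight $\lambda\in[2^{-1/2},1]$ with
\[
\lambda^h=\max\{2\gamma,2^{-h/2}\}.
\]
If $\kappa>s$, then $\kappa=\lfloor n/(2L)\rfloor$. In that case add a path of $\kappa L\le n/2$ nodes, the spine, with edge weights $2^{-1/L}$. Join its nodes $L,2L,\dots,\kappa L$ to distinct tree roots by edges of weight $1$. In either case, arrange any remaining nodes as a path of unit weights leading into one source.

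The resulting forest $G_0$ has at most $s$ sources. For distinct leaves $x$ and $y$, let $G_{xy}$ be $G_0$ with an extra edge $(x,y)$ of weight $1$. All these graphs have degree at most $2$ and edge weights in $[1/2,1]$. Every path of length at most $L$ has weight at least $\lambda^h/2\ge\gamma$.

\emph{The networks.}
Let the $U_j$ be independent standard Gaussians, and set
\[
X_j=U_j+\sum_{i\in\pi(j)}\mathbf W_{ji}(X_i-U_i).
\]
Under $do(X_I=\xi)$, induction along the graph gives
\begin{equation}\label{e:solve}
X_j=U_j+\sum_{u\in I}\beta^I_{ju}(\xi_u-U_u),
\end{equation}
where $\beta^I_{ju}$ is the total weight of the paths from $u$ to $j$ whose only node in $I$ is $u$. A path of length zero has weight $1$. At most two paths contribute to the sum in \eqref{e:solve}, so $X_j$ is Gaussian with variance at most $5$. The effect $\varphi(i,j\mid S)$ is the total weight of the paths that avoid $S$, and all weights are positive. Hence all these networks belong to $\mathcal C(n,s,L,\gamma)$.

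\emph{The signal from one node.}
Let $\beta_{xu}$ be the weight of the path from $u$ to $x$ in $G_0$, or zero if there is none. For a tree node $u$ at height $g$, we have $\sum_{x\text{ leaf}}\beta_{xu}^2=(2\lambda^2)^g\le(2\lambda^2)^h$. From a spine node, the contributions of successive trees decrease by a factor of $4$. The remaining nodes have the same sum as the node into which their path leads. So for every $u$,
\begin{equation}\label{e:energy}
\sum_{x\text{ leaf}}\beta_{xu}^2\le\Lambda:=\tfrac43\max\{1,\,4\gamma^2\ell/\kappa\}.
\end{equation}

\emph{The information in one experiment.}
After each experiment $(I,\xi,J)$, reveal $U_I$ to the learner for free. By \eqref{e:solve}, the variables outside $I$ are then independent Gaussians of variance $1$. Passing from $G_0$ to $G_{xy}$ changes only the mean of $X_y$, and only if $y\notin I$. The change is $\sum_{u\in I}\beta^I_{xu}(\xi_u-U_u)$.

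We have $0\le\beta^I_{xu}\le\beta_{xu}$ and $\E(\xi_u-U_u)^2\le2$. By Cauchy--Schwarz, the Kullback--Leibler divergence between the two outcome distributions is at most
\[
\mathbf 1[y\in J]\cdot k\sum_{u\in I}\beta_{xu}^2.
\]
By \eqref{e:energy}, the sum of these divergences over all pairs $(x,y)$ is at most $|J|k^2\Lambda$.

\emph{Conclusion.}
Stop the algorithm before it exceeds $q$ measurements. Let $P_0$ and $P_{xy}$ be the laws of its transcript. The chain rule gives
\[
\sum_{x\ne y}\mathrm{KL}(P_0\,\|\,P_{xy})\le qk^2\Lambda.
\]
The output $G_0$ has probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_{xy}$. By Pinsker's inequality, each divergence is at least $2/9$. Therefore
\[
q\ge\frac{2\ell(\ell-1)}{9k^2\Lambda}=\Omega\bigl(\min\{n^2,\,n\kappa/\gamma^2\}\bigr)=\Omega(\Psi).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{c:local}}

Find the nodes that reach $v$ with $n-1$ path queries. Every path between two of them stays among them, so the oracle for $G$ is also an oracle for the induced subgraph. That subgraph has the single sink $v$, and Theorem~\ref{t:main} applies. The case of descendants is symmetric. \qed

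\subsection{Proof of Corollary~\ref{c:linear}}

The entry $\mathbf T_{ji}$ is the total weight of the paths from $i$ to $j$, and $\E[X_j\mid do(X_i=z)]=z\mathbf T_{ji}$. We use the following case of Lindstr\"om's identity \cite{Lin}:
\[
\beta(i,j\mid S)=\det\begin{pmatrix}\mathbf T_{SS}&\mathbf T_{Si}\\ \mathbf T_{jS}&\mathbf T_{ji}\end{pmatrix}.
\]
To verify it, for $u\in S$ let $g_u$ be the total weight of the paths from $i$ to $u$ that meet $S$ only at $u$. Splitting each path at its first node in $S$ gives $\mathbf T_{Si}=\mathbf T_{SS}\,g$ and $\mathbf T_{ji}=\beta(i,j\mid S)+\mathbf T_{jS}\,g$. A column operation then reduces the determinant to $\beta(i,j\mid S)\det\mathbf T_{SS}$. The matrix $\mathbf T_{SS}$ is unit triangular in topological order, so its determinant is $1$.

The displayed matrix has order at most $d$. If each entry has error at most $\eta\le M$, the determinant has error at most $d\cdot d!\,(2M)^{d-1}\eta$. Take $\eta=w/(4d\cdot d!\,(2M)^{d-1})$. The error is then at most $w/4$, so comparing the absolute value of the estimated determinant with $w/2$ answers the query exactly.

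With the stated amplitude, $z\eta$ depends only on $d$. Hence $O(\sigma^2\log(n/\delta))$ readings per entry achieve accuracy $\eta$ for all $n^2$ entries, with probability at least $1-\delta$. As in the proof of Theorem~\ref{t:continuous}, we pay only for the entries used, and each query uses at most $d^2$ of them. Theorem~\ref{t:main} completes the proof. \qed

\end{document}
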